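\documentclass[aps,pra,twocolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Dephasing Makes QAOA and Quantum Annealing Local at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum approximate optimization algorithm (QAOA) and quantum annealing rely on long evolutions to reach good solutions. The known limits on long noisy evolutions require noise that erases the input at a fixed rate. Pure dephasing does not: it preserves every bit string, and general circuits can withstand it for a polynomial time. Here we prove that QAOA cannot. With dephasing probability $\eta$ per gate, on any graph of bounded degree, for every depth and all angles, the cost per qubit of the measured string is determined within $\epsilon$ by neighbourhoods of radius $O(\eta^{-2}\ln(1/\epsilon))$, except with exponentially small probability. The exponent two is optimal, so dephased QAOA can reach quadratically farther than depolarized QAOA. It follows that the mean cost is classically computable in linear time, and that no choice of depth and angles finds good cuts in bipartite regular graphs of large degree and girth. We also prove locality of the mean cost for dephased annealers of arbitrary duration.
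\end{abstract}

\maketitle

\section{Introduction}

The quantum approximate optimization algorithm (QAOA) \cite{farhi} and quantum annealing \cite{kadowaki} search for the minimum of a classical cost by combining it with a uniform transverse field. Without noise, both reach the minimum if they run long enough. At small depth QAOA sees only a small neighbourhood of each variable, and this is known to limit its performance \cite{fgg}. The question for a real device is therefore whether depth remains useful in the presence of noise.

Gentini \emph{et al.}~\cite{gentini} split the error of a noisy hybrid optimization into a statistical term and a term due to the noise. They bounded the latter by a quantity linear in the depth, and evaluated it for QAOA with a phase flip channel after each gate. Their analysis leaves open how small this term can become when the depth and the angles are chosen to resist the noise. The sensitivity to noise does depend on the angles \cite{kirk}.

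For depolarizing noise the limits are well understood. Each layer removes a fixed fraction of the remaining purity, so useful circuits are shallow \cite{abin,franca,depalma,wang}. These results, their versions for annealers \cite{franca,depalma}, and recent simulation algorithms \cite{angrisani} use noise that contracts towards a unique state. Dephasing has no such property. In fact, general circuits under weak dephasing can compute for a polynomial time, by storing fresh qubits in the computational basis \cite{fridge}. Dephased circuits of diagonal gates become classically simulable \cite{rajakumar}, but they contain no intermediate mixers. A dephased annealer of fixed size is known to heat up eventually \cite{albash}, but this does not say what a large one can do beforehand. In particular, an optimizer may choose a very weak mixer and a very large depth. Heating per layer is then arbitrarily slow and the usual light cone covers the whole system, so neither standard argument applies.

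In this work we show that this freedom cannot defeat locality, and we determine how much it gains. Under dephasing of any strength $\eta>0$, QAOA at every depth is a local algorithm of radius $O(\eta^{-2})$. We construct instances on which it transmits information over a distance $\eta^{-2+\delta}$, for any $\delta>0$. The main tool is a light cone that grows with the \emph{square} of the mixer angles and does not depend on the strength of the interactions.

Section~\ref{s:model} defines the models. Section~\ref{s:bounds} states the locality bounds and explains their origin. Section~\ref{s:examples} applies them to MaxCut and shows that the radius is optimal. Section~\ref{s:discussion} discusses their scope. The proofs are in the appendices.

\section{Variational optimization with a global mixer}\label{s:model}

Consider $N$ qubits on the vertices of a graph of maximum degree at most $\Delta\ge1$, with Pauli operators $X_i,Y_i,Z_i$. The cost $H=\sum_c H_c$ is diagonal in the computational basis, and each term acts on a clique $c$ of the graph. QAOA alternates the gates $e^{-i\gamma_tH}$ and $e^{-i\beta_t\sum_iX_i}$ for $t=1,\dots,P$. After each of these gates, every qubit undergoes the channel
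\begin{equation}
\mathcal D[\rho]=(1-\eta)\rho+\eta Z\rho Z,\qquad 0<\eta\le\tfrac12 .
\end{equation}
This is the local noise used for QAOA in Ref.~\cite{gentini}, where it is called depolarising. We write $\lambda=1-2\eta$. One layer is thus
\begin{equation}
\rho_t=\mathcal T_{\beta_t}^{\otimes N}\big[U_t\rho_{t-1}U_t^\dagger\big],\qquad
\mathcal T_\beta=\mathcal D\circ\mathcal R_\beta\circ\mathcal D,
\label{layer}
\end{equation}
with $\mathcal R_\beta[\rho]=e^{-i\beta X}\rho e^{i\beta X}$ and $U_t=e^{-i\gamma_tH}$.

Our upper bounds hold more generally. Each $U_t$ may be any product of diagonal gates on cliques, and $\rho_0$ may be any product state. This includes warm starts, costs that change from layer to layer, and global rotations about other axes. The essential assumption is that all qubits share the mixer angle $\beta_t$.

Adding $\pi/2$ to $\beta_t$ inserts the flip $X^{\otimes N}$. This flip commutes with the noise and the mixers, and it maps diagonal gates to diagonal gates with the same support. It can therefore be moved to the end, where it relabels the outcomes. We assume from now on that $|\beta_t|\le\pi/4$, and we put $b_t=|\sin2\beta_t|$.

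The final state is measured in the computational basis, and $\E$ denotes the expectation over the outcome $z$. A family of \emph{local tests} consists of functions $g_i(z)\in[-1,1]$, one for each vertex, where $g_i$ depends only on the bits of $i$ and its neighbours. If $\sum_{c\ni i}\|H_c\|\le1$ for all $i$, then the cost has the form $\sum_ig_i$.

A \emph{rule of radius $R$} assigns to $g_i$ a number $f_i$. This number may depend on $g_i$, on the noise strength and on the mixer schedule. Apart from these, it depends only on the graph, gates and input within distance $R$ of $i$.

For quantum annealing we replace \eqref{layer} by
\begin{equation}
\dot\rho=-i\Big[H(t)+h(t)\sum_iX_i,\rho\Big]+\Gamma\sum_i(Z_i\rho Z_i-\rho)
\label{anneal}
\end{equation}
for $0\le t\le T$. Here $H(t)=\sum_cH_c(t)$ is diagonal, $\Gamma>0$, $h(t)\ge0$, and the controls are piecewise continuous. We let $J$ be a common upper bound on $\Gamma$, $h(t)$ and $\sum_{c\ni i}\|H_c(t)\|$. Pauses, reverse annealing and bang-bang schedules are all allowed.

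\section{Hybrid optimization with dephasing}\label{s:bounds}

Our main result holds uniformly in the depth, the angles and the number of qubits. For $0<\epsilon\le1$ we write $L=\ln[4(\Delta+1)/\epsilon]$.

\begin{theorem}\label{t:main}
Let
\begin{equation}
R=\big\lceil4000\,\Delta^2L/\eta^2\big\rceil .
\label{radius}
\end{equation}
There is a constant $c>0$, depending only on $\Delta$, $\eta$ and $\epsilon$, with the following property. For every depth and all mixer angles there is a rule of radius $R$ such that, for every circuit \eqref{layer} with these angles and all local tests,
\begin{align}
\frac1N\sum_i|\E g_i-f_i|&\le\epsilon,\label{mean}\\
\Pr\Big[\Big|\sum_i\big(g_i(z)-f_i\big)\Big|\ge\epsilon N\Big]&\le2e^{-cN}.\label{tail}
\end{align}
\end{theorem}

The rule is explicit. Each $f_i$ is either the average of $g_i$ over uniformly random bits, or its expectation in a circuit on the ball of radius $R$ around $i$. Hence the mean cost can be computed within $\epsilon N$ in $O(NP)$ classical arithmetic operations. The prefactor depends only on $\Delta$, $\eta$ and $\epsilon$, and is at most doubly exponential in $R$.

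As for depolarizing noise \cite{franca,depalma}, the proof compares the loss of purity with the spread of information. The depth controls neither of them here. Both are instead controlled by
\begin{equation}
M=\sum_{t=1}^Pb_t^2 .
\end{equation}
The first half of this statement is proved in Appendix~\ref{a:purity}.

\begin{lemma}\label{l:purity}
For every input state,
\begin{equation}
\ln\big(2^N\Tr\rho_P^2\big)\le N\ln2\;e^{-\eta M/2}.
\end{equation}
\end{lemma}

For the second half we introduce
\begin{equation}
B=\sum_{1\le u\le v\le P}b_ub_v\,\lambda^{2(v-u)}\le\frac{M}{1-\lambda^2}\le\frac M{2\eta},
\label{B}
\end{equation}
where the first inequality is Cauchy--Schwarz at fixed $v-u$. Each term describes a coherence that is created at layer $u$ and converted into a population at layer $v$, like a ``blip'' in the spin-boson model \cite{leggett}.

To \emph{freeze} a set $F$ of qubits means to set their mixer angles to zero in all layers, while keeping their noise and their diagonal gates. We denote expectations in the resulting circuit by $\E_F$. A frozen qubit acts as a fixed classical bit, so no signal crosses a frozen boundary. Appendix~\ref{a:cone} shows that freezing distant qubits has little effect.

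\begin{lemma}\label{l:cone}
Put $\mu=1800\Delta^2$. Let $g(z)$ be a real function, and let $\omega_k$ be its largest absolute change when bit $k$ is flipped. Suppose that $\max_k\omega_k\le e^{-\mu B}/3$, and that $F$ is at distance at least $r$ from every $k$ with $\omega_k\neq0$. Then, for every input state,
\begin{equation}
\big|\ln\E e^{g}-\ln\E_Fe^{g}\big|\le e^{\mu B-r}\sum_k\omega_k .
\label{cone}
\end{equation}
\end{lemma}

Lemma~\ref{l:cone} is a Lieb--Robinson bound \cite{lr} with radius $O(M/\eta)$. It has two further features. It allows arbitrary diagonal gates, and it controls exponential moments, which is what gives the tail bound \eqref{tail}. The slowing of information by fluctuating fields was studied for spin chains in Ref.~\cite{burrell}.

Theorem~\ref{t:main} now follows from an alternative, made precise in Appendix~\ref{a:main}. If $M\ge4L/\eta$, the output looks uniformly random to local tests. Otherwise $B\le2L/\eta^2$, and information has travelled only a distance of order $\Delta^2L/\eta^2$.

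The two powers of $\eta$ have a simple interpretation. Under a weak drive, a qubit on resonance flips at a rate of order $b^2/\eta$, because of the Zeno effect. A qubit far from resonance still flips at a rate of order $\eta b^2$. Such rates are familiar from the perturbative theory of dephased Rydberg gases \cite{lesanovsky}. The first process carries signals and the second destroys the stored purity. Weakening the drive slows both and leaves their ratio at $\eta^{-2}$.

The annealing result does not follow by discretizing time, because \eqref{radius} diverges in that limit. Lemma~\ref{l:cone} does survive the limit, and in Appendix~\ref{a:anneal} we combine it with a separate entropy bound.

\begin{theorem}\label{t:anneal}
For every duration $T$ and every schedule $h(t)$, the annealer \eqref{anneal} with a product input satisfies \eqref{mean} with a rule of radius
\begin{equation}
R=O\big(\Delta^{10}\epsilon^{-8}J^2/\Gamma^2\big),
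\end{equation}
where the implied constant is absolute.
\end{theorem}

\section{Examples}\label{s:examples}

We first consider MaxCut, with $H=\sum_{\{i,j\}}Z_iZ_j$ summed over the edges and input $|+\rangle^{\otimes N}$. The following corollary extends the obstruction of Farhi, Gamarnik and Gutmann \cite{fgg} from logarithmic depth to all depths.

\begin{corollary}\label{c:cut}
Let $\Delta\ge3$, and take $R$ and $c$ from Theorem~\ref{t:main}. Consider a $\Delta$-regular graph of girth larger than $2R+1$. A hybrid optimizer makes $I$ runs of dephased QAOA, choosing the depth and angles of each run in any way from the graph and the earlier outcomes. The probability that it ever measures a string that cuts at least a fraction
\begin{equation}
\frac12+\frac{\sqrt{\Delta-1}}\Delta+2\epsilon
\label{cut}
\end{equation}
of the edges is at most $2Ie^{-cN}$.
\end{corollary}

\begin{proof}
Fix the angles, and let $g_i$ be the fraction of the edges at $i$ that are cut. All balls of radius $R$ are the same tree. Hence $f_i$ is a number $f$ that depends neither on $i$ nor on the graph.

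A random $\Delta$-regular graph has girth above any given constant with probability bounded away from zero \cite{bollobas}. With probability tending to one, its least eigenvalue is at least $-2\sqrt{\Delta-1}-o(1)$ \cite{friedman}. So there are graphs of the required girth in which no cut exceeds the fraction $\frac12+\sqrt{\Delta-1}/\Delta+o(1)$. Applying \eqref{mean} to them gives $f\le\frac12+\sqrt{\Delta-1}/\Delta+\epsilon$. Now apply \eqref{tail} to the given graph, conditionally on the earlier outcomes, and sum over the runs.
\end{proof}

The graph may be bipartite, in which case the best cut contains every edge. For large $\Delta$, the approximation ratio is then close to that of random guessing. The noise term of Ref.~\cite{gentini}, measured from the true minimum, thus remains extensive at every depth, however weak the dephasing. By Theorem~\ref{t:anneal}, the bound \eqref{cut} also holds for the mean cut of an annealer on graphs of sufficiently large girth.

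Our second example shows that slow driving does achieve something. Under depolarizing noise of strength $\eta$, the purity argument applies after $O(L/\eta)$ layers, so this is also the radius of the algorithm. Dephasing allows quadratically more.

\begin{theorem}\label{t:relay}
For every $\delta\in(0,1)$ there is a $\Delta=O(1/\delta)$ such that the following holds as $\eta\to0$. There are two costs $H_\pm$ on one graph of degree at most $\Delta$, and one set of QAOA angles, for which the input $|+\rangle^{\otimes N}$ gives
\begin{equation}
\E Z_i=\pm(1-o(1))
\end{equation}
uniformly over all qubits. The graph is a chain of $\lfloor\eta^{-2+\delta}\rfloor+1$ blocks of equal size, with edges only within blocks and between consecutive blocks. The two costs differ only in the signs of the single-qubit fields on the first block.
\end{theorem}

If $R\le\eta^{-2+\delta}/3$, then a fraction at least $2/3-o(1)$ of the qubits have the same neighbourhood of radius $R$ in both instances. A rule of that radius therefore violates \eqref{mean}, with $\epsilon=1/2$, on one of them. So the exponent of $\eta$ in \eqref{radius} cannot be lowered.

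The construction is given in Appendix~\ref{a:relay}. A weak mixer copies the majority value of each block to the next one, while a spin echo protects all waiting qubits. The depth is close to $\eta^{-3}$, so each qubit suffers a very large number of phase flips during a successful run.

\section{Discussion}\label{s:discussion}

We have shown that dephasing alone confines QAOA to a finite radius at every depth, and that this radius scales as $\eta^{-2}$. A hybrid optimizer can adapt to the noise well enough to square the range available under depolarization, but no further.

The cause is the global mixer. A qubit that is waiting to be used cannot be shielded completely from the field that drives the others. If the mixer can be switched off on chosen qubits, the construction of Theorem~\ref{t:relay} reaches the length $\eta^{-a}$ for any fixed $a$, as noted in Appendix~\ref{a:relay}. This agrees with the long computations that are possible for general dephased circuits \cite{fridge}. Local control of the drive is thus a necessary resource for taking full advantage of strongly biased noise.

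Our bounds are asymptotic, and we have not optimized their large constants. They predict the cost of the measured strings but do not give a classical algorithm that samples them. The optimality example uses many-body terms with generic weights, and the radius could be smaller for special costs such as unweighted MaxCut. For annealers we control only the mean, and only for Markovian dephasing in the computational basis. A cold bath, which removes entropy, is outside our analysis.

\appendix

\section{Bound on the purity}\label{a:purity}

With $\varphi=2\beta\in[-\pi/2,\pi/2]$ and $b=|\sin\varphi|$, the adjoint of $\mathcal T_\beta$ acts as
\begin{align}
X&\mapsto\lambda^2X,\nonumber\\
Y&\mapsto\lambda^2\cos\varphi\,Y-\lambda\sin\varphi\,Z,\label{bloch}\\
Z&\mapsto\cos\varphi\,Z+\lambda\sin\varphi\,Y.\nonumber
\end{align}
A $Z$ gate followed by $\mathcal T_\beta$ therefore multiplies the Bloch component $x$ by $-\lambda^2$, and acts on $(y,z)$ by the symmetric matrix
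\begin{equation}
S=\begin{pmatrix}-\lambda^2\cos\varphi&-\lambda\sin\varphi\\-\lambda\sin\varphi&\cos\varphi\end{pmatrix}.
\label{S}
\end{equation}
Its trace is nonnegative and its determinant is $-\lambda^2$. Its eigenvalues thus satisfy $-\nu\le\nu'\le0$ and $\lambda\le\nu\le1$, and $\nu$ is the largest singular value of the Bloch matrix of $\mathcal T_\beta$. Moreover,
\[
(1-\nu)(1-\nu')=(1-\lambda^2)(1-\cos\varphi).
\]
Since $1\le1-\nu'\le2$ and $2\eta\le1-\lambda^2\le4\eta$, we obtain
\begin{equation}
\eta b^2/2\le1-\nu\le2\eta\varphi^2 .
\label{nu}
\end{equation}

We now use hypercontractivity to contract the purity, as is standard for depolarizing noise \cite{renyi,depalma}. Let $\|A\|_{(p)}=(2^{-N}\Tr|A|^p)^{1/p}$, and let $\mathcal P_\nu$ be the qubit channel that multiplies $X$, $Y$ and $Z$ by $\nu$. Montanaro and Osborne \cite{mo} proved that
\[
\|\mathcal P_\nu^{\otimes N}[A]\|_{(2)}\le\|A\|_{(1+\nu^2)}
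\]
for all Hermitian $A$ and $0\le\nu\le1$.

In the Pauli basis we have $\mathcal T_\beta^\dagger\mathcal T_\beta\le\mathcal P_\nu^2$ as positive matrices, and this order is preserved by tensor powers. For $\varrho=2^N\rho$ we have $\|\varrho\|_{(1)}=1\le\|\varrho\|_{(2)}$. H\"older's inequality then gives
\begin{align*}
\|\mathcal T_\beta^{\otimes N}[\varrho]\|_{(2)}&\le\|\varrho\|_{(1+\nu^2)}\\
&\le\|\varrho\|_{(2)}^{2\nu^2/(1+\nu^2)}\le\|\varrho\|_{(2)}^{\nu}.
\end{align*}
Unitaries preserve these norms. By \eqref{nu}, layer $t$ therefore reduces $\ln\|\varrho\|_{(2)}^2=\ln(2^N\Tr\rho^2)$ by a factor $e^{-\eta b_t^2/2}$ or better. The initial value is at most $N\ln2$, which proves Lemma~\ref{l:purity}.

\section{Bound on the light cone}\label{a:cone}

We prove Lemma~\ref{l:cone} by freezing one qubit at a time. A similar recursion, in which spins are pinned successively, underlies Weitz's treatment of classical spin systems \cite{weitz}.

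For positive definite operators, let $d(A,A')$ be the smallest $a\ge0$ such that $e^{-a}A\le A'\le e^aA$. This is the Thompson metric. It does not increase under the adjoint of a channel.

Let $O_t^F$ be the operator obtained by evolving $e^g$ backwards through layers $P,\dots,t+1$ with $F$ frozen. It is positive definite. It commutes with $Z_j$ for $j\in F$, because each such layer commutes with conjugation by $Z_j$. For $j\in F$ we define
\[
a_j^F(t)=d\big(O_t^F,X_jO_t^FX_j\big).
\]

\subsection{The memory kernel}

Let $B_s$ be the sum in \eqref{B} restricted to $v\le s$, with $B_0=0$. For $s>t$ put
\begin{equation}
K(t,s)=b_s\lambda^{2(s-t)-1}+b_s\sum_{u=t+1}^sb_u\lambda^{2(s-u)} .
\end{equation}
We claim that
\begin{equation}
\sum_{s>t}K(t,s)\,e^{-\mu(B_s-B_t)}\le\kappa:=\sqrt{\frac\pi{2\mu}}+\frac1\mu .
\label{kernel}
\end{equation}
The second term of $K(t,s)$ is at most $B_s-B_{s-1}$. Its contribution is thus at most $\int_0^\infty e^{-\mu x}dx=1/\mu$.

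Call the first term $k_s$, and let $w_s=\sum_{u=t+1}^sk_u$. For $t<u\le v$ we have $k_uk_v\le b_ub_v\lambda^{2(v-u)}$, so $B_s-B_t\ge w_s^2/2$. This term therefore contributes at most $\int_0^\infty e^{-\mu w^2/2}dw$, and \eqref{kernel} follows. With $\mu=1800\Delta^2$ we have
\begin{equation}
12\kappa\Delta\le1/e .
\label{small}
\end{equation}

\subsection{Freezing one qubit}

Let $i\notin F$ and $F'=F\cup\{i\}$, and write $a_s=a_i^{F'}(s)$. Suppose that $a_s\le\ln2$ for all $s>t$, and that $x:=\sum_{s>t}K(t,s)a_s\le1/12$. We show that
\begin{equation}
d\big(O_t^F,O_t^{F'}\big)\le6x .
\label{one}
\end{equation}

Take any state $\sigma_t$, and let $\sigma_s$ be its evolution with $F$ frozen. Call a Hermitian operator \emph{odd} if it anticommutes with $Z_i$. Define
\begin{align*}
m_s&=\Tr\big(\sigma_sO_s^{F'}\big),\\
q_s&=\max\big\{\Tr(\sigma_sW):W\text{ odd},\ \pm W\le O_s^{F'}\big\}.
\end{align*}
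Then $0\le q_s\le m_s$. The endpoints are $m_t=\Tr(\sigma_tO_t^{F'})$ and $m_P=\Tr(\sigma_tO_t^F)$.

Fix $s>t$ and put $\varphi=2\beta_s$. Let $\mathcal N$ be the product of the single-qubit channels of layer $s$ on all qubits other than $i$, with $F$ frozen. Set
\[
\sigma'=U_s\sigma_{s-1}U_s^\dagger,\qquad A=\mathcal N^\dagger\big[O_s^{F'}\big]=A_0+Z_iA_1,
\]
where $A_0$ and $A_1$ act trivially on $i$. Then $O_{s-1}^{F'}=U_s^\dagger AU_s$ and $m_{s-1}=\Tr(\sigma'A)$. Since $U_s$ commutes with $Z_i$, the number $q_{s-1}$ is the maximum of $\Tr(\sigma'W)$ over odd $W$ with $\pm W\le A$.

We have $d(A,X_iAX_i)\le a_s\le\ln2$, which gives
\[
A_0=\tfrac12(A+X_iAX_i)\le\tfrac32A,\qquad \pm A_1\le\tanh(a_s/2)A_0 .
\]
Hence $\pm Z_iA_1\le a_sA$ and $\pm Y_iA_1\le a_sA$. By \eqref{bloch},
\[
m_s-m_{s-1}=\Tr\big\{\sigma'[(\cos\varphi-1)Z_i+\lambda\sin\varphi\,Y_i]A_1\big\}.
\]
The operator $Y_iA_1$ is odd, and $1-\cos\varphi\le b_s^2$. Therefore
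\begin{equation}
|m_s-m_{s-1}|\le a_s\big(b_s^2m_{s-1}+\lambda b_sq_{s-1}\big).
\label{mstep}
\end{equation}

Next, let $W$ attain the maximum that defines $q_s$. Write $W'=\mathcal N^\dagger[W]=X_iW_X+Y_iW_Y$, with $W_X$ and $W_Y$ trivial on $i$. Then $W'$ is odd and $\pm W'\le A$. From $Y_iW_Y=\frac12(W'-X_iW'X_i)$ we get $\pm Y_iW_Y\le A_0$. Since $A_0$ is trivial on $i$, we also have $\pm Z_iW_Y\le A_0$. By \eqref{bloch}, the adjoint of the channel on qubit $i$ maps $W'$ to
\[
\lambda^2W'+\lambda^2(\cos\varphi-1)Y_iW_Y-\lambda\sin\varphi\,Z_iW_Y .
\]
Taking the expectation in $\sigma'$ and using $A_0\le\frac32A$, we find
\begin{equation}
q_s\le\lambda^2q_{s-1}+3\lambda b_sm_{s-1}.
\label{qstep}
\end{equation}

Let $m^*=\max_{t\le s\le P}m_s$. Iterating \eqref{qstep} from $q_t\le m^*$ and inserting the result in \eqref{mstep} gives
\[
|m_s-m_{s-1}|\le3m^*K(t,s)\,a_s .
\]
Thus $m^*\le m_t+3xm^*$, so $m^*\le\frac43m_t$ and $|m_P/m_t-1|\le4x\le\frac13$. It follows that $|\ln(m_P/m_t)|\le6x$. Since $\sigma_t$ was arbitrary, this proves \eqref{one}.

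\subsection{Induction over the layers}

Let $\mathsf A$ be the adjacency matrix of the graph, and define the vector $v=\sum_{n\ge0}(12\kappa\mathsf A)^n\omega$. By \eqref{small}, the series converges and
\[
v_j=\omega_j+12\kappa\sum_{i\sim j}v_i,\qquad v_j\le2\max_k\omega_k\le\tfrac23e^{-\mu B}.
\]
We prove by downward induction on $t$ that
\begin{equation}
a_j^F(t)\le e^{\mu(B-B_t)}v_j\quad\text{for all $F$ and all $j\in F$}.
\label{ind}
\end{equation}
For $t=P$ the left side equals $\omega_j$. Assume \eqref{ind} at all times $s>t$. The hypotheses of \eqref{one} then hold, because $a_s\le\frac23<\ln2$ and, by \eqref{kernel}, $x\le\frac23\kappa<\frac1{12}$. We conclude that, for all $F$ and $i\notin F$,
\begin{equation}
d\big(O_t^F,O_t^{F\cup\{i\}}\big)\le6\kappa\,e^{\mu(B-B_t)}v_i .
\label{step}
\end{equation}

Now let $j\in F$, and let $\bar F$ consist of $F$ and all neighbours of $j$. Every gate that touches $j$ is supported in $\bar F$, so it commutes with the operator being evolved when $\bar F$ is frozen. The noise on $j$ also acts trivially on that operator. Hence $O_t^{\bar F}$ is the image of $e^g$ under the adjoint of a channel on the qubits other than $j$, and $a_j^{\bar F}(t)\le\omega_j$. Using the triangle inequality and freezing the neighbours one by one, we get
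\begin{align*}
a_j^F(t)&\le\omega_j+2d\big(O_t^F,O_t^{\bar F}\big)\\
&\le\omega_j+12\kappa\,e^{\mu(B-B_t)}\sum_{i\sim j}v_i\le e^{\mu(B-B_t)}v_j .
\end{align*}
This completes the induction.

Finally, apply \eqref{step} at $t=0$ to the elements of the set $F$ in Lemma~\ref{l:cone}, one after another. This gives
\[
d\big(O_0^\emptyset,O_0^F\big)\le6\kappa\,e^{\mu B}\sum_{j\in F}v_j .
\]
Only walks of length at least $r$ contribute to the sum. By \eqref{small}, it is therefore at most $2e^{-r}\sum_k\omega_k$. Since $12\kappa\le1$, we obtain \eqref{cone}.

\section{Construction of the local rule}\label{a:main}

\subsection{Weak total drive}\label{a:weak}

Suppose that $B\le B_*$, and that $R$ is an integer with
\begin{equation}
R\ge\mu B_*+L+1 .
\label{Rcond}
\end{equation}
For each vertex $i$, consider the circuit on the ball of radius $R$ around $i$ in which the qubits at distance exactly $R$ are frozen. Keep only those gates that touch a vertex at distance less than $R$ from $i$. Since gates act on cliques, these lie inside the ball. Let $\E_i$ be the expectation in this circuit, and set $f_i=\E_ig_i$.

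Let $Q$ be a set of vertices at mutual distances larger than $2R$, and let $F$ be the union of their spheres of radius $R$. Take $g=s\sum_{i\in Q}g_i$ with $|s|\le e^{-\mu B_*}/6$. Then $\omega_k\le2|s|$ and $\sum_k\omega_k\le2|s|(\Delta+1)|Q|$. Lemma~\ref{l:cone} applies with $r=R-1$, and \eqref{Rcond} gives
\[
\ln\E e^g\le\ln\E_Fe^g+|s|\epsilon|Q|/2 .
\]

With $F$ frozen, the evolved operator remains a tensor product over the disjoint balls. Indeed, a gate that touches the interior of a ball lies in that ball. Any other gate meets the balls only in $F$, and so commutes with the operator. As the input is a product state, $\E_Fe^g=\prod_{i\in Q}\E_ie^{sg_i}$. Hoeffding's lemma now yields
\begin{equation}
\ln\E e^{s\sum_{i\in Q}(g_i-f_i)}\le|Q|\,(s^2+|s|\epsilon)/2 .
\label{mgf}
\end{equation}
Taking $Q=\{i\}$ and letting $s\to0$ from both sides gives $|\E g_i-f_i|\le\epsilon/2$, which implies \eqref{mean}.

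A greedy colouring divides the vertices into $\chi=(\Delta+1)^{2R}$ such sets $Q$, some possibly empty. Put $G=\sum_i(g_i-f_i)$. By H\"older's inequality and \eqref{mgf},
\[
\ln\E e^{sG/\chi}\le N(s^2+|s|\epsilon)/(2\chi).
\]
Choose $|s|=\min\{\epsilon/2,e^{-\mu B_*}/6\}$. Markov's inequality for both signs of $s$ gives \eqref{tail} with $c=|s|\epsilon/(4\chi)$.

\subsection{Strong total drive}

Suppose that $M\ge4L/\eta$. Let $f_i$ be the average of $g_i$ over uniformly random bits, and define $G$ as above. Flipping one bit changes $G$ by at most $2(\Delta+1)$. The bounded differences inequality \cite{mcdiarmid} therefore gives, for the uniform average $\E_{\rm u}$,
\begin{equation}
\ln\E_{\rm u}e^{sG}\le s^2N(\Delta+1)^2/2 .
\label{uniform}
\end{equation}
By Lemma~\ref{l:purity}, $\ln(2^N\Tr\rho_P^2)\le N\epsilon^2/[4(\Delta+1)^2]$. For $s=\epsilon/[2(\Delta+1)^2]$, the Cauchy--Schwarz inequality then gives
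\[
\ln\E e^{\pm sG}\le\tfrac12\ln(2^N\Tr\rho_P^2)+\tfrac12\ln\E_{\rm u}e^{\pm2sG}\le\tfrac34s\epsilon N .
\]
Markov's inequality proves \eqref{tail} with $c=s\epsilon/4$. Jensen's inequality gives $\E G\le\epsilon N$. Replacing each $g_i$ by $\pm g_i$, with the sign of $\E g_i-f_i$, proves \eqref{mean}.

If instead $M<4L/\eta$, then \eqref{B} gives $B\le B_*:=2L/\eta^2$, and the radius \eqref{radius} satisfies \eqref{Rcond}. Which case applies depends only on the mixer angles and on $\Delta$, $\eta$ and $\epsilon$. Taking the smaller of the two constants $c$ proves Theorem~\ref{t:main}.

\section{Continuous annealing}\label{a:anneal}

Discretize \eqref{anneal} with time step $\delta t$, mixer angle $h\,\delta t$ and $\lambda=e^{-\Gamma\delta t}$. As $\delta t\to0$, the circuit \eqref{layer} converges to the annealer, and \eqref{B} converges to
\begin{equation}
B=2\int_0^T\!\!\int_0^Th(u)h(v)\,e^{-2\Gamma|u-v|}\,du\,dv .
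\end{equation}
The local circuits converge as well. Hence the conclusions of Appendix~\ref{a:weak} hold for the annealer whenever $B<B_*$.

To treat large $B$, let $S$ denote the von Neumann entropy and put $\xi=\ln2-S(\rho_T)/N$. We prove that
\begin{equation}
\xi^4B\le15^4J^2/\Gamma^2 .
\label{heat}
\end{equation}
The method is that of hypocoercivity \cite{villani,fang}: commuting the dissipated direction with the Hamiltonian reveals the missing direction. We use trace norms so that the bound is uniform in $N$. We may assume $\xi>0$ and, by continuity, that $\rho_0$ has full rank. Define
\[
c_i(t)=\|[Z_i,\rho_t]\|_1,\qquad y_i(t)=\|[Y_i,\rho_t]\|_1,
\]
and let $\bar c$ and $\bar y$ be their averages over $i$.

\emph{Entropy production.} Let $\Pi_i[\rho]=(\rho+Z_i\rho Z_i)/2$, and let $D$ be the relative entropy. By Pinsker's inequality,
\[
\dot S=2\Gamma\sum_i\big[D(\rho\|\Pi_i\rho)+D(\Pi_i\rho\|\rho)\big]\ge\frac\Gamma2\sum_ic_i^2 .
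\]
The entropy is thus nondecreasing, and
\begin{equation}
\int_0^T\bar c(t)^2\,dt\le2/\Gamma .
\label{budget}
\end{equation}

\emph{Small commutators imply large entropy.} Let $\sigma_i$ be the average of $\rho_t$ over the four Pauli conjugations on qubit $i$. Then $\rho_t\le4\sigma_i$ and $\|\rho_t-\sigma_i\|_1\le(c_i+y_i)/2$. We use Frenkel's formula \cite{frenkel}, in the form \cite{hirche}
\[
D(\rho\|\sigma)=\int_1^\infty\Big[\frac{\Tr(\rho-x\sigma)_+}x+\frac{\Tr(\sigma-x\rho)_+}{x^2}\Big]dx .
\]
Both numerators are at most $\|\rho-\sigma\|_1/2$, and in our case the first vanishes for $x\ge4$. Hence $D(\rho_t\|\sigma_i)\le c_i+y_i$. This relative entropy equals $\ln2$ minus the conditional entropy of qubit $i$ given all the others. The chain rule and strong subadditivity give $N\ln2-S(\rho_t)\le\sum_iD(\rho_t\|\sigma_i)$. Therefore
\begin{equation}
\xi\le\bar c(t)+\bar y(t)\quad\text{for all }t\le T.
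\label{deficit}
\end{equation}

\emph{The field links the two commutators.} Let $\mathcal L_u$ be the generator in \eqref{anneal}, and let $\Phi_{t,u}$ be the propagator from $u$ to $t$. Write ${\rm ad}_A=[A,\cdot\,]$. A direct computation gives $[{\rm ad}_{Z_i},\mathcal L_u]=2h(u)\,{\rm ad}_{Y_i}$, so
\[
{\rm ad}_{Z_i}\rho_t-\Phi_{t,s}\,{\rm ad}_{Z_i}\rho_s=2\int_s^th(u)\,\Phi_{t,u}\,{\rm ad}_{Y_i}\rho_u\,du .
\]
The commutator of $Y_i$ with the total Hamiltonian has norm at most $4J$. Thus $\|[{\rm ad}_{Y_i},\mathcal L_u]\rho_u\|_1\le8J+4\Gamma\le12J$. Since the propagator contracts the trace norm,
\[
\|\Phi_{t,u}\,{\rm ad}_{Y_i}\rho_u-{\rm ad}_{Y_i}\rho_t\|_1\le12J(t-u).
\]
Set $\tau=\xi/(24J)$, $t=s+\tau$ and $\theta(s)=\int_s^{s+\tau}h(u)\,du$. As $h\ge0$, the last two displays imply, for $0\le s\le T-\tau$,
\[
\theta(s)\,y_i(t)\le\tfrac12[c_i(s)+c_i(t)]+\tfrac12\xi\,\theta(s).
\]
We average over $i$, and use \eqref{deficit} and $\theta\le J\tau\le1/2$. This gives
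\[
\xi\,\theta(s)/2\le\bar c(s)+\bar c(s+\tau).
\]

Now extend $h$ by zero outside $[0,T]$. Windows that overlap an endpoint contribute at most $2J^2\tau^3$ to $\int\theta^2$. With \eqref{budget} we obtain
\[
\int_{\mathbb R}\theta(s)^2ds\le\frac{32}{\xi^2\Gamma}+2J^2\tau^3\le\frac{33}{\xi^2\Gamma}.
\]
Using $h\ge0$ for the first inequality and Young's inequality for the second,
\[
\frac{\tau^2e^{-2\Gamma\tau}}2B\le\iint\theta(s)\theta(s')e^{-2\Gamma|s-s'|}ds\,ds'\le\frac1\Gamma\int\theta^2 .
\]
Since $e^{2\Gamma\tau}\le1.06$ and $1.06\cdot66\cdot24^2<15^4$, this proves \eqref{heat}.

Finally, put $B_*=30^4(\Delta+1)^8J^2/(\Gamma^2\epsilon^8)$. If $B\ge B_*$, then $\xi\le\epsilon^2/[2(\Delta+1)^2]$. Take $f_i$ to be the uniform average of $g_i$. The variational formula for the relative entropy and \eqref{uniform} give, for all $s>0$,
\[
s\,\E G\le N\xi+s^2N(\Delta+1)^2/2 .
\]
Optimizing over $s$ gives $\E G\le N(\Delta+1)\sqrt{2\xi}\le\epsilon N$, and \eqref{mean} follows by choosing signs as before. If $B<B_*$, we use Appendix~\ref{a:weak} with the smallest $R$ allowed by \eqref{Rcond}. This proves Theorem~\ref{t:anneal}.

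\section{A relay of optimal length}\label{a:relay}

Fix an odd integer $m$ with $24/\delta\le m<24/\delta+2$, and put
\[
p=\eta^{\delta/3},\quad n=\lceil p/\eta\rceil,\quad \ell=\lfloor p^3/\eta^2\rfloor,\quad \varphi=\frac\pi{2n}.
\]
Take blocks $V_0,\dots,V_\ell$ of $m$ qubits each, and make every $V_{j-1}\cup V_j$ a clique. The degree is at most $3m-1$. We first allow the diagonal gates to vary freely from layer to layer, and then realize them with a fixed cost. The sign to be transmitted is $\varsigma=\pm1$.

\subsection{The schedule}

In the first layer, apply $e^{-i\varsigma\pi Z/4}$ on $V_0$ and $e^{-i\pi Z/4}$ on all other qubits, with $\beta=\pi/4$. By \eqref{bloch}, the Bloch vectors become $\varsigma\lambda e_z$ on $V_0$ and $\lambda e_z$ elsewhere.

Stages $j=1,\dots,\ell$ follow. Each has $2n$ layers with $\beta=\varphi/2$. In every layer of stage $j$, all qubits outside $V_j$ receive the echo gate $e^{-i\pi Z/2}$. In layer $n+1$ of the stage we also apply
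\[
W_j=\exp\Big(-\frac{i\pi}2\,\Theta_{j-1}\sum_{i\in V_j}Z_i\Big),
\]
where $\Theta_{j-1}$ projects onto the strings in which the majority of $V_{j-1}$ has $Z=+1$.

\subsection{Error analysis}

Compare this circuit with a reference circuit in which each $\Theta_{j-1}$ is replaced by the number $(1+\varsigma)/2$. The reference state is a product state at all times, and each qubit evolves by linear contractions of its Bloch vector. Errors in the Bloch vector therefore add.

Without noise, stage $j$ would rotate a qubit of $V_j$ from $e_z$ to $-e_y$, apply $Z$ if and only if $\varsigma=+1$, and rotate it again to reach $\varsigma e_z$. The $4n$ dephasing channels of the stage change the result by at most $8n\eta=O(p)$.

Outside its own stage, a qubit evolves by powers $S^k$ of the matrix \eqref{S}, with $k\le2n\ell$. Let $w$ be the squared overlap of $e_z$ with the eigenvector for $\nu'$. Then $\cos\varphi=(1-w)\nu+w\nu'\le1-w$, so $w\le\varphi^2/2$. By \eqref{nu},
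\[
1-e_z\cdot S^ke_z\le k(1-\nu)+2w\le2k\eta\varphi^2+\varphi^2=O(p^2).
\]
As $|S^ke_z|\le1$, this implies $|S^ke_z-e_z|=O(p)$.

Each qubit has at most two waiting periods and one active stage. Hence, from the end of stage $j$ onwards, every reference qubit of $V_j$ has a Bloch vector within $O(p)$ of $\varsigma e_z$. The same holds for $V_0$ from the first layer onwards.

When $W_j$ acts on the reference state, the majority of $V_{j-1}$ thus differs from $\varsigma$ with probability $q=O(p^{m/2})$, where the constant depends on $m$. The true and reference gates agree on the subspace where the majority is correct. Their outputs therefore differ by at most $4\sqrt q$ in trace norm. Replacing the gates one at a time, we find that the final states differ by at most
\[
4\ell\sqrt q=O\big(\eta^{-2+\delta+m\delta/12}\big)=O(\eta^\delta).
\]
So $\E Z_i=\varsigma(1-o(1))$ for all $i$.

If the mixer could be switched off outside $V_j$, we could take $n=1$, and waiting would cause no error. Each reference qubit would then have error $O(\eta)$. The same estimate would allow $\ell=\lfloor\eta^{-a}\rfloor$ for any odd $m>4a$, as stated in Sec.~\ref{s:discussion}.

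\subsection{Realization with a fixed cost}

We use incommensurate weights, following Lloyd's proof that QAOA is universal \cite{lloyd}. Let $H_+=\sum_Aw_AZ_A$, where $Z_A=\prod_{i\in A}Z_i$ and $A$ runs over the nonempty cliques. Choose the weights $w_A$ linearly independent over the rationals. Obtain $H_-$ by negating $w_{\{i\}}$ for each $i\in V_0$.

Each diagonal layer of the schedule for $\varsigma=+1$ has the form $\exp(-i\sum_A\phi_{t,A}Z_A)$. By Kronecker's theorem, there is a real $\gamma_t$ for which all $\gamma_tw_A$ are as close as we wish to $\phi_{t,A}$ modulo $2\pi$. The schedule is finite, so QAOA for $H_+$ reproduces it to any desired accuracy.

With the same angles, $H_-$ negates the phases $\phi_{t,\{i\}}$ for $i\in V_0$ and leaves all others unchanged. The gate $W_1$ does not contribute to these phases, because each term in its exponent contains a qubit of $V_1$. They are therefore $\pi/4$ in the first layer and $\pi/2$ in all later layers. Negating them gives the schedule for $\varsigma=-1$, up to global phases. This proves Theorem~\ref{t:relay}.

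\begin{thebibliography}{99}
\bibitem{farhi} E. Farhi, J. Goldstone, and S. Gutmann, A quantum approximate optimization algorithm, arXiv:1411.4028.
\bibitem{kadowaki} T. Kadowaki and H. Nishimori, Phys. Rev. E \textbf{58}, 5355 (1998).
\bibitem{fgg} E. Farhi, D. Gamarnik, and S. Gutmann, The quantum approximate optimization algorithm needs to see the whole graph: worst case examples, arXiv:2005.08747.
\bibitem{gentini} L. Gentini, A. Cuccoli, S. Pirandola, P. Verrucchi, and L. Banchi, Noise-resilient variational hybrid quantum-classical optimization, arXiv:1912.06744.
\bibitem{kirk} J. Kirk and A. Montanaro, Parameter-dependent noise resilience in the quantum approximate optimization algorithm, arXiv:2610.11710.
\bibitem{abin} D. Aharonov, M. Ben-Or, R. Impagliazzo, and N. Nisan, Limitations of noisy reversible computation, arXiv:quant-ph/9611028.
\bibitem{franca} D. Stilck Fran\c ca and R. Garc\'ia-Patr\'on, Nat. Phys. \textbf{17}, 1221 (2021).
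\bibitem{depalma} G. De Palma, M. Marvian, C. Rouz\'e, and D. Stilck Fran\c ca, PRX Quantum \textbf{4}, 010309 (2023).
\bibitem{wang} S. Wang, E. Fontana, M. Cerezo, K. Sharma, A. Sone, L. Cincio, and P. J. Coles, Nat. Commun. \textbf{12}, 6961 (2021).
\bibitem{angrisani} A. Angrisani, R. Puig, Y. Teng, and Z. Holmes, Dissipation accelerates quantum and classical simulation of open-system dynamics, arXiv:2609.40174.
\bibitem{fridge} M. Ben-Or, D. Gottesman, and A. Hassidim, Quantum refrigerator, arXiv:1301.1995.
\bibitem{rajakumar} J. Rajakumar, J. D. Watson, and Y.-K. Liu, Polynomial-time classical simulation of noisy IQP circuits with constant depth, arXiv:2403.14607.
\bibitem{albash} T. Albash and D. A. Lidar, Phys. Rev. A \textbf{91}, 062320 (2015).
\bibitem{leggett} A. J. Leggett \emph{et al.}, Rev. Mod. Phys. \textbf{59}, 1 (1987).
\bibitem{lr} E. H. Lieb and D. W. Robinson, Commun. Math. Phys. \textbf{28}, 251 (1972).
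\bibitem{burrell} C. K. Burrell, J. Eisert, and T. J. Osborne, Phys. Rev. A \textbf{80}, 052319 (2009).
\bibitem{lesanovsky} I. Lesanovsky and J. P. Garrahan, Phys. Rev. Lett. \textbf{111}, 215305 (2013).
\bibitem{bollobas} B. Bollob\'as, Eur. J. Combin. \textbf{1}, 311 (1980).
\bibitem{friedman} J. Friedman, Mem. Amer. Math. Soc. \textbf{195}, no.~910 (2008).
\bibitem{renyi} A. M\"uller-Hermes and D. Stilck Fran\c ca, Quantum \textbf{2}, 55 (2018).
\bibitem{mo} A. Montanaro and T. J. Osborne, Quantum boolean functions, arXiv:0810.2435.
\bibitem{weitz} D. Weitz, Counting independent sets up to the tree threshold, in \emph{Proc. 38th ACM STOC} (2006), p.~140.
\bibitem{mcdiarmid} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics} (Cambridge University Press, 1989), p.~148.
\bibitem{villani} C. Villani, Hypocoercivity, Mem. Amer. Math. Soc. \textbf{202}, no.~950 (2009).
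\bibitem{fang} D. Fang, J. Lu, and Y. Tong, Mixing time of open quantum systems via hypocoercivity, arXiv:2404.11503.
\bibitem{frenkel} P. E. Frenkel, Quantum \textbf{7}, 1102 (2023).
\bibitem{hirche} C. Hirche and M. Tomamichel, Quantum R\'enyi and $f$-divergences from integral representations, arXiv:2306.12343.
\bibitem{lloyd} S. Lloyd, Quantum approximate optimization is computationally universal, arXiv:1812.11075.
\end{thebibliography}

\end{document}
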